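# The Factor Capacity of Nuclear Norm Penalized Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm penalized multivariate quantile regression (FASTEC) is used to discover factors in the tails of many responses. We ask which factor structures it can output when the design and the penalty are fixed and the responses are arbitrary. A structure outside this set is missed however strong its signal is.

Take $n$ observations of $p$ independent uniform $[0,1]$ covariates, $m$ responses, quantile level $\tau$ and the pivotal penalty. Let $\tau\to0$, $n\tau\to\infty$, $m\to\infty$ and $n\tau\log(1/\tau)/p\to a\in(0,\infty)$, and let $y>1$ solve $y-1-\log y=2a$. If $y/12$ is not an integer, the largest rank that any data set can produce is $1+\lfloor y/12\rfloor$ with probability tending to one. Thus a second factor is impossible for $a<4.257\ldots$. A two-factor space specified before the design is drawn remains out of reach for $a<6$.

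For Gaussian covariates with any nonsingular covariance and unpenalized intercepts, a trace inequality characterizes the possible factor spaces. It is asymptotically exact when $n\tau\to\infty$ and $p=o(n\tau\log(1/\tau))$. Nonasymptotic bounds show that the collapse to one factor already occurs for independent uniform covariates at $n=500$, $p=m=200$, $\tau=1\%$.

**Keywords:** multivariate quantile regression, nuclear norm, number of factors, pivotal tuning, zonoid, phase transition.

**JEL:** C21, C38, C55.

## 1. Introduction

Tail factor analysis describes the extreme quantiles of many variables by a few common drivers. The number of drivers is often itself the finding.

- In risk management, one factor means that all values-at-risk move together. A second can separate sectors or regions.
- In weather analysis, additional factors distinguish seasonal patterns of extremes across stations.

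Chao, Härdle and Yuan (2015) estimate such factors from a design $\mathbf X\in\mathbb R^{n\times p}$ and responses $\mathbf Y\in\mathbb R^{n\times m}$ by

$$\widehat\Gamma\in\arg\min_{S\in\mathbb R^{p\times m}}\Big\{\frac1{nm}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top S_{*j})+\lambda\|S\|_*\Big\},\tag{1.1}$$

where $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$. Factors and loadings are read from the singular value decomposition of $\widehat\Gamma$. They recommend the pivotal penalty

$$\lambda_{\rm piv}=2\Lambda(1-\alpha\mid\mathbf X),\qquad \Lambda=(nm)^{-1}\|\mathbf X^\top W\|.\tag{1.2}$$

Here $W$ has independent centered Bernoulli($\tau$) entries, and $\Lambda(1-\alpha\mid\mathbf X)$ is the conditional $(1-\alpha)$-quantile of $\Lambda$.

Before interpreting the output, one would like to know whether other data could have given a different answer. For nuclear norm penalized least squares with a design of full column rank, every matrix is the output for some data set, at every penalty. The check loss behaves differently because its derivative is bounded. We therefore ask: *over all possible responses, which factors can (1.1) report, and how many?*

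Consider the dimensions of the opening example of Chao et al. (2015): $n=500$, $p=m=200$, and $\tau=1\%$ or $99\%$. That example has uniform covariates and is built from matrices of rank two. If the covariates are independent, Section 5 proves that with probability above $0.998$ over the design, (1.1) with penalty (1.2) has rank at most one for **every** $\mathbf Y$.

This paper makes four contributions.

1. We characterize the possible outputs for any design and relate them to stable recovery. If the covariate vectors make acute angles with one another, there is at most one factor once $\tau$ is small relative to $\lambda$.
2. For uncentered covariates with i.i.d. coordinates, such as uniform or Gaussian ones, we find the exact maximal rank in the tail regime $n\tau\log(1/\tau)\asymp p$. We also find the stricter limit for factor spaces chosen independently of the design.
3. In the same regime, we find a sharp threshold below which no penalty chosen from the design can both return zero on pure noise and allow two factors.
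4. For Gaussian covariates and unpenalized intercepts, we give a trace criterion for a factor space to be possible. It shows that centering does not remove the restriction when the covariates share a strong common factor.

### 1.1. Related work

Existing theory for (1.1) and its panel versions bounds the estimation error under density and growth conditions (Chao et al. 2015, 2021; Belloni et al. 2023). It also yields consistent estimates of the number of strong factors (Feng 2019). Chao et al. (2021, Section 2.3 of the arXiv version) observe in simulations that (1.2) can select too few factors. Our results identify a mechanism for underselection that does not depend on signal strength.

The closest precedents are two bounds that hold for all responses. Belloni and Chernozhukov (2011), to whom the pivotal rule is due, use bounded dual variables to bound the number of variables selected by $\ell_1$-penalized quantile regression. McCoy and Tropp (2011) bound the leverage scores and the rank in a robust PCA program with a sum-of-norms loss. We start from the same duality. Applied directly to (1.1), it gives ${\rm rank}\,\widehat\Gamma\le\|\mathbf X\|^2/(nm\lambda^2)$. In the regime of Section 3 this is about $n/(4\tau)$ under (1.2), whereas the true maximum stays bounded. To our knowledge, neither the order nor the value of that maximum was known.

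For penalized least squares, the possible model patterns are studied by Sepehri and Harris (2017) and Schneider and Tardivel (2022). There the restrictions come from rank deficiency of the design. Chan and Esedoglu (2005) showed that $L^1$ total variation denoising can erase features regardless of their contrast.

The convex set behind our results is a zonotope. With intercepts it becomes a rescaled zonoid trimmed region (Koshevoy and Mosler 1997). The order of the subset sums that govern its radius is known (Adamczak et al. 2010), and first moment bounds are standard for restricted isometry constants (Blanchard et al. 2011). We need the exact constant. We obtain it from a planted second moment argument in the spirit of Mossel et al. (2022), strengthened by concentration as in Frieze (1990). The use of exponential tilting to find points inside a random polytope goes back to Dyer et al. (1992).

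### 1.2. Organization of the paper

Section 2 treats arbitrary designs. Section 3 contains the sharp thresholds for uncentered covariates. Section 4 treats Gaussian covariates with intercepts, and Section 5 works out the example above. Lemmas are proved in the Appendix.

### 1.3. Notations

The Euclidean norm is $|\cdot|$, its unit ball is $B$, and $\mathbf 1_I$ is the indicator vector of a set $I$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm F}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. "With high probability" means with probability tending to one.

We fix $\alpha\in(0,1/2]$ and take $\lambda>0$ and $0<\tau\le1/2$. Upper tails follow by changing the signs of $\mathbf Y$ and $S$.

## 2. Reportable factor structures

**Definition 2.1.** A matrix $S$ is *reportable* at $\lambda$ if it minimizes (1.1) for some $\mathbf Y$. If $S=UDV^\top$ is its compact singular value decomposition, we also call $U$ and its column span, the *factor space*, reportable. The *factor capacity* $K(\lambda)$ is the largest rank of a reportable matrix.

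Define the score set

$$\mathcal Z=\{\mathbf X^\top\theta:\theta\in[\tau-1,\tau]^n\}.\tag{2.1}$$

In the version *with intercepts*, each response in (1.1) receives an unpenalized constant, and the constraint $\mathbf 1^\top\theta=0$ is added to (2.1). In both versions $\mathcal Z$ is compact, convex and contains zero. The next two statements cover both.

**LEMMA 2.1.** $S=UDV^\top$ is reportable at $\lambda$ if and only if some matrix $M$ with all columns in $\mathcal Z$ has the form

$$M=nm\lambda\,(UV^\top+R),\qquad U^\top R=0,\quad RV=0,\quad\|R\|\le1.\tag{2.2}$$

Such an $M$ satisfies

$$\|M\|\le nm\lambda,\qquad MM^\top\succeq(nm\lambda)^2UU^\top.\tag{2.3}$$

The reportable matrices form a closed cone, which grows as $\lambda$ decreases.

The singular values $D$ do not appear in (2.2). This is why reportability decides the fate of strong signals.

**PROPOSITION 2.1.**

(i) Suppose $\Gamma$ is reportable at $\lambda/(1-\eta)$ for some $0<\eta<1$. Let $\mathbf Y=\mathbf X\Gamma+E$ with $E$ arbitrary, and let $\Delta$ be the matrix of fitted values at $\lambda$ minus $\mathbf X\Gamma$. Then

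$$\sum_{i,j}|\Delta_{ij}|\le\Big(1+\frac1{\eta\tau}\Big)\sum_{i,j}|E_{ij}|.$$

(ii) If $\Gamma$ is not reportable at $\lambda$, there is $\delta>0$ such that $\|\widehat\Gamma-b\Gamma\|_{\rm F}\ge b\delta$ for every $b>0$ and every $\mathbf Y$.

*Proof of Proposition 2.1.* For (i), Lemma 2.1 gives $\Theta$ with entries in $(1-\eta)[\tau-1,\tau]$ and $\mathbf X^\top\Theta\in nm\lambda\,\partial\|\Gamma\|_*$. With intercepts, its columns sum to zero. Optimality and the subgradient inequality give

$$\sum\rho_\tau(E_{ij}-\Delta_{ij})+\langle\Theta,\Delta\rangle\le\sum\rho_\tau(E_{ij}).$$

Subtract $\langle\Theta,E\rangle$ and use $\eta\tau|u|\le\rho_\tau(u)-\Theta_{ij}u\le|u|$. This yields $\eta\tau\sum|E_{ij}-\Delta_{ij}|\le\sum|E_{ij}|$, and (i) follows.

For (ii), let $\delta$ be the distance from $\Gamma$ to the closed cone of reportable matrices. $\square$

Taking $E=0$ in (i) shows that a matrix reportable at a larger penalty gives the unique fitted values for noiseless data. Our lower bounds on the capacity therefore do not rest on ties between minimizers.

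We next determine the size of the pivotal statistic.

**LEMMA 2.2.** Let $v=\tau(1-\tau)$. For every nonzero design,

$$\mathbb E\bigg[\Big(\frac{n^2m\Lambda^2}{v\|\mathbf X\|^2}-1\Big)^2\,\bigg|\,\mathbf X\bigg]\le\frac{3\|\mathbf X\|_{\rm F}^4+v^{-1}\sum_i|X_i|^4}{m\|\mathbf X\|^4}.$$

Our first restriction on the capacity is of Perron–Frobenius type. For small $\tau$ the dual variables are almost of one sign, which tends to make the top singular value of $M$ simple. Write $\bar X=n^{-1}\sum_iX_i$.

**THEOREM 2.1 (Acute designs).** Consider (1.1) without intercepts, with all $X_i\neq0$.

(i) Suppose $X_i^\top X_k\ge\kappa|X_i||X_k|$ for all $i,k$, where $\kappa>0$. Then $K(\lambda)\le1$ whenever $\lambda>2\tau|\bar X|/(\kappa\sqrt m)$.

(ii) Suppose $m\ge2$ and two linearly independent rows satisfy $X_i^\top X_k\le0$. Then there is $\lambda_0>0$, not depending on $\tau$, such that $K(\lambda)\ge2$ for $\lambda\le\lambda_0$.

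*Proof of Theorem 2.1.* (i) Suppose (2.2) holds with rank at least two. Write $w=w_+-w_-$ for the positive and negative parts of a vector. Along a half circle in the span of $V$, the quantity $|w_+|^2-|w_-|^2$ passes to its negative. So that span contains a unit vector $w$ with $|w_+|^2=|w_-|^2=1/2$.

We have $M^\top Mw=(nm\lambda)^2w$. Pairing this identity with $w_\pm$ gives $|Mw_\pm|\ge nm\lambda/2$. Also

$$|M(w_++w_-)|\le nm\lambda=|M(w_+-w_-)|,$$

so the angle between $Mw_+$ and $Mw_-$ is at least $\pi/2$.

Let $\mathcal C$ be the convex cone generated by the $X_i$. Any two of its nonzero vectors make an angle of at most $\arccos\kappa$. Each column of $-M$ lies in $\mathcal C-n\tau\bar X$, so $-Mw_\pm$ is within distance $n\tau|\bar X|\,\|w_\pm\|_1$ of $\mathcal C$. Let $\delta_\pm$ be these distance bounds divided by $nm\lambda/2$. Then

$$\delta_++\delta_-\le\frac{2\tau|\bar X|}{\sqrt m\,\lambda}<\kappa.$$

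Since $\arcsin$ is superadditive on $[0,1]$, the angle between $Mw_+$ and $Mw_-$ is at most $\arccos\kappa+\arcsin(\delta_++\delta_-)<\pi/2$. This is a contradiction.

(ii) The cone generated by the two rows contains two orthogonal vectors of equal positive length. Scale them so that their coefficients lie in $[0,1/2]$. Their negatives then belong to $\mathcal Z$ for every $\tau\le1/2$. Use these as the only nonzero columns of $M$ in Lemma 2.1. $\square$

## 3. Sharp thresholds for uncentered covariates

We now let the dimension grow. This section concerns (1.1) without intercepts.

**Assumption 3.1 (Design).** $X_{il}=\mu_0+\varsigma Z_{il}$ with fixed $\mu_0,\varsigma>0$. The $Z_{il}$ are i.i.d. from a fixed symmetric law with variance one and $\mathbb Ee^{bZ_{il}}\le e^{b^2/2}$ for all $b$. This law is either bounded or standard normal.

Write $\gamma=\mu_0^2/\varsigma^2$, $\mu=\mu_0\mathbf 1\in\mathbb R^p$ and $\mathbf e=\mu/|\mu|$. Uniform $[0,1]$ covariates satisfy the assumption with $\gamma=3$.

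Fix a deterministic subspace $F\ni\mathbf e$ of dimension $q$. Let $Q$ be the orthogonal projection onto $F$, and let $P=Q-\mathbf e\mathbf e^\top$. For $y>1$ and $x>0$, define

$$g(k)=\frac y{y-1}\big\{(1-2\tau)k+n\tau^2\big\}\Big\{q\log y+2k\log\frac{1-\tau}\tau+2n\log\frac1{1-\tau}+2x\Big\}.$$

This is a polynomial of degree at most two with nonnegative coefficients.

**LEMMA 3.1.** Under Assumption 3.1, with probability at least $1-e^{-x}$, every $h\in[0,1]^n$ satisfies

$$|QZ^\top(\tau\mathbf 1-h)|^2\le g(\mathbf 1^\top h+1).$$

**THEOREM 3.1 (Nonasymptotic bound).** Under Assumption 3.1, the following holds with probability at least $1-e^{-x}$, simultaneously for all $m$ and $\lambda$. Put $t=n\sqrt m\,\lambda$. If $U$ is reportable and $0\le d\le\|PU\|_{\rm F}$, then

$$t^2d^2\le\varsigma^2\,g\Big(n\tau+1+\frac{t(1+d)}{|\mu|}\Big).\tag{3.1}$$

If $F=\mathbb R^p$ and $U$ has $r\ge1$ columns, one may take $d=\sqrt{r-1}$.

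*Proof of Theorem 3.1.* Take $M=\mathbf X^\top\Theta$ from Lemma 2.1. Set

$$k_j=\sum_i(\tau-\Theta_{ij}),\qquad T=\varsigma\|QZ^\top\Theta\|_{\rm F}/\sqrt m.$$

The columns of $M$ are $M_{*j}=(n\tau-k_j)\mu+\varsigma Z^\top\Theta_{*j}$. Since $|M^\top\mathbf e|\le\sqrt m\,t$,

$$\Big\{\frac1m\sum_j(k_j-n\tau)^2\Big\}^{1/2}\le\frac{t+T}{|\mu|}.$$

An average of values of $g$ at nonnegative points is at most its value at their root mean square. Lemma 3.1 therefore gives

$$T^2\le\varsigma^2g\big(n\tau+1+(t+T)/|\mu|\big).$$

The right side divided by $T^2$ is nonincreasing in $T$, so the inequality persists when $T$ is decreased. Finally $PM=\varsigma PZ^\top\Theta$, and (2.3) gives $T\ge t\|PU\|_{\rm F}\ge td$. This proves (3.1).

For $F=\mathbb R^p$, we have $\|PU\|_{\rm F}^2=r-|U^\top\mathbf e|^2\ge r-1$. $\square$

The bound is asymptotically exact in the following regime.

**Assumption 3.2 (Tail regime).** Put $s=n\tau$ and $L=\log(1/\tau)$. As $n\to\infty$,

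$$\tau\to0,\qquad s\to\infty,\qquad m\to\infty,\qquad sL/p\to a\in(0,\infty).$$

In particular $s=o(p)$ and $p=o(n)$. Define $y(a)>1$ and the noise level $\lambda_*$ by

$$y(a)-1-\log y(a)=2a,\qquad \lambda_*=\mu_0\sqrt{\frac{p\tau}{nm}}.$$

For lower bounds we need points inside $\mathcal Z$. Let $\nu(w)=\inf\{b>0:w\in b\mathcal Z\}$ be its gauge. It is subadditive and positively homogeneous, and $\mathcal Z=\{\nu\le1\}$. The next three lemmas assume Assumptions 3.1 and 3.2 with $\varsigma=1$.

**LEMMA 3.2.** With high probability, $\nu(w)\le3|w|/s$ for all $w$, and $\nu(\pm\mu)\le2/s$. Moreover, $|\tau Z^\top\mathbf 1|=o_P(s)$.

**LEMMA 3.3.** Fix $k\ge1$. There are random vectors $e_1,\dots,e_k$ such that $\mathbf e,e_1,\dots,e_k$ are orthonormal and

$$\nu(e_l)\le\frac{1+o_P(1)}{\sqrt{y(a)sp}},\qquad l=1,\dots,k.$$

**LEMMA 3.4.** If $u$ is a deterministic unit vector with $\|u\|_\infty=o(L^{-1/2})$, then

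$$\nu(u)\le\frac{1+o_P(1)}{\sqrt{2asp}}.$$

**THEOREM 3.2 (Exact capacity).** Let Assumptions 3.1 and 3.2 hold. Let $\lambda$, which may depend on $\mathbf X$, satisfy $\lambda/\lambda_*\to c\in(0,\infty)$ in probability.

(i) If $y(a)/(c^2\gamma)$ is not an integer, then with high probability

$$K(\lambda)=1+\Big\lfloor\frac{y(a)}{c^2\gamma}\Big\rfloor.\tag{3.2}$$

(ii) Let $F\ni\mathbf e$ be deterministic subspaces of bounded dimension, and fix $\eta\in(0,1)$. With high probability, every reportable $U$ satisfies

$$\|PU\|_{\rm F}^2\le(1+\eta)\frac{2a}{c^2\gamma}.\tag{3.3}$$

(iii) Suppose in addition that the unit vectors of $F$ have sup norm $o(L^{-1/2})$, uniformly. With high probability, every factor space contained in $F$ with $\|PU\|_{\rm F}^2\le(1-\eta)2a/(c^2\gamma)$ is reportable.

*Proof of Theorem 3.2.* Rescale $\mathbf X$ and $\lambda$ so that $\varsigma=1$. Then $|\mu|^2=\gamma p$ and

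$$t^2=\{1+o_P(1)\}\,c^2\gamma sp.$$

*Upper bounds.* Apply Theorem 3.1 with $x=\sqrt s$ and a fixed $d$. The argument of $g$ is $s+O_P(\sqrt s)$.

With $q=p$ and $y=y(a)$, the right side of (3.1) is

$$\{1+o_P(1)\}\,\frac y{y-1}\,sp\,(\log y+2a)=\{1+o_P(1)\}\,y(a)sp.$$

So with high probability no reportable $U$ has $r-1\ge d^2$, for any fixed $d^2>y(a)/(c^2\gamma)$. This is the upper bound in (3.2).

With $q$ bounded and $y$ fixed, the right side is $\{1+o_P(1)\}\,2asp\,y/(y-1)$. Taking $y$ large enough proves (ii).

*Lower bound in (i).* Let $k=\lfloor y(a)/(c^2\gamma)\rfloor$. We construct $M$ column by column.

Give $m_0=\lceil m/\sqrt s\rceil=o(m)$ columns the value $t\sqrt{m/m_0}\,\mathbf e$. By Lemma 3.2 their gauge is $O_P(s^{-1/4})$.

If $k\ge1$, put $m_1=\lfloor(m-m_0)/k\rfloor$. For each $l\le k$, give $m_1$ further columns the value $t\sqrt{m/m_1}\,e_l$. By Lemma 3.3 their squared gauge is at most $kc^2\gamma/y(a)+o_P(1)$, and $kc^2\gamma/y(a)<1$.

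Set the remaining columns to zero. With high probability all columns lie in $\mathcal Z$. The matrix $M$ has exactly $k+1$ nonzero singular values, all equal to $\sqrt m\,t=nm\lambda$. Lemma 2.1 gives $K(\lambda)\ge k+1$.

*Proof of (iii).* Apply Lemma 3.4 to a net of bounded size on the unit sphere of $F$. By convexity, for any fixed $\delta>0$, $\mathcal Z$ contains the ball in $F$ of radius $(1-\delta)\sqrt{2asp}$ with high probability.

Let $U$ have $r$ columns, chosen so that $U^\top PU$ is diagonal. Let $m'$ be the largest multiple of $2^r$ not exceeding $m$. Let the first $m'$ rows of $V$ run equally often through $\{\pm1\}^r/\sqrt{m'}$, and set the other rows to zero. Then $V^\top V=I$.

The columns of $M=\sqrt m\,t\,UV^\top$ satisfy, uniformly in $U$,

$$|PM_{*j}|^2\le\frac m{m'}t^2\|PU\|_{\rm F}^2\le\{1-\eta+o_P(1)\}\,2asp,\qquad |\mathbf e^\top M_{*j}|=O_P(\sqrt{sp}).$$

By Lemma 3.2 the component along $\mathbf e$ has gauge $O_P(s^{-1/2})$. For $\delta$ small enough, every column therefore lies in $\mathcal Z$ with high probability. Lemma 2.1 completes the proof. $\square$

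**COROLLARY 3.1 (Pivotal penalty).** Under Assumptions 3.1 and 3.2, $\Lambda/\lambda_*\to1$ and $\lambda_{\rm piv}/\lambda_*\to2$ in probability. For uniform covariates, if $y(a)/12$ is not an integer, then with high probability

$$K(\lambda_{\rm piv})=1+\lfloor y(a)/12\rfloor.$$

In particular, the threshold for a second factor is $a=(11-\log12)/2=4.257\ldots$.

*Proof of Corollary 3.1.* Since $\|Z\|=O_P(\sqrt n+\sqrt p)$, we have $\|\mathbf X\|^2=\{1+o_P(1)\}np\mu_0^2$. Also $\|\mathbf X\|_{\rm F}^2=O_P(np)$ and $\sum_i|X_i|^4=O_P(np^2)$. The bound in Lemma 2.2 is thus $O_P(1/m)$. The conditional Chebyshev inequality gives both limits. Now apply (3.2) with $c=2$ and $\gamma=3$. $\square$

One might blame the multiplier 2 in (1.2). To see how far it can be lowered, consider *null responses*: given $\mathbf X$, the $Y_{ij}$ are independent and continuously distributed, with $\mathbb P(Y_{ij}\le0\mid\mathbf X)=\tau$. Call a rule $\lambda=\lambda(\mathbf X)$ *silent* if, for null responses, zero minimizes (1.1) with high probability.

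**COROLLARY 3.2 (All penalties chosen from the design).** Let Assumptions 3.1 and 3.2 hold.

(i) If $y(a)<\gamma$, every silent rule has $K(\lambda)\le1$ with high probability.

(ii) If $y(a)>\gamma$, some silent rule has $K(\lambda)\ge2$ with high probability.

For uniform covariates the boundary is $a=(2-\log3)/2=0.450\ldots$.

*Proof of Corollary 3.2.* For null responses the loss is almost surely differentiable at zero. The spectral norm of its gradient has the conditional law of $\Lambda$, and zero is a minimizer exactly when $\lambda$ is at least this norm.

By Corollary 3.1, a silent rule satisfies $\lambda\ge c\lambda_*$ with high probability for each $c<1$, and the rule $c\lambda_*$ is silent for each $c>1$. For (i), choose $c<1$ with $y(a)<c^2\gamma$. For (ii), choose $c>1$ such that $y(a)/(c^2\gamma)$ is a noninteger above one. Apply (3.2) and the monotonicity of $K$. $\square$

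**REMARK 3.1.**

1. The number of responses does not enter (3.2). However fast $m$ grows, a second factor requires order $p/\log(1/\tau)$ expected tail events *per response* under the pivotal rule with uniform covariates.
2. A true factor space is fixed before the design is drawn. If it has dimension two, let $F$ be its span together with $\mathbf e$. Then $\|PU\|_{\rm F}^2\ge1$. For uniform covariates and the pivotal rule, (3.3) keeps every reported space bounded away from it when $a<6$. Part (iii) shows that 6 is sharp. For $4.258<a<6$, two-factor outputs exist, but only in directions adapted to the realized design.
3. The obstruction belongs to the estimator. Here $p/n\to0$, and by equivariance the error of separate unpenalized quantile regressions does not grow with the signal. By Proposition 2.1(ii), the error of (1.1) grows linearly along every unreportable direction.
4. The smoothed loss used for computation by Chao et al. (2015) also has dual variables in $[\tau-1,\tau]$. Its penalized minimizers satisfy (2.2), so our upper bounds apply to them.

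## 4. Gaussian covariates with intercepts

An obvious response to Section 3 is to center the covariates and add unpenalized intercepts. We now analyze that version for a general covariance matrix.

**Assumption 4.1 (Gaussian design).** The $X_i$ are i.i.d. $N(\mu,\Sigma)$, with $\mu\in\mathbb R^p$ arbitrary. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_p>0$.

For $x>0$, put

$$z=\Phi^{-1}(\tau),\qquad\mathcal I=\frac{n\varphi(z)^2}{\tau(1-\tau)},\qquad\varepsilon=\frac{\sqrt p+|z|+1+x}{\sqrt{\mathcal I}}.$$

We have $\mathcal I\asymp n\tau\log(1/\tau)$, and $\mathcal I\sim2n\tau\log(1/\tau)$ as $\tau\to0$. When $\varepsilon$ is small, the score set is close to an ellipsoid.

**LEMMA 4.1.** Under Assumption 4.1, with probability at least $1-2e^{-x^2/2}$, the score set with intercepts satisfies

$$(1-\varepsilon)_+\,n\varphi(z)\,\Sigma^{1/2}B\subset\mathcal Z\subset(1+\varepsilon)\,n\varphi(z)\,\Sigma^{1/2}B.$$

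**THEOREM 4.1 (Trace criterion).** On the event of Lemma 4.1, the following hold for the estimator with intercepts, for all $m$ and $\lambda$.

(i) Every reportable $UDV^\top$ satisfies

$$m\lambda^2\,{\rm tr}(U^\top\Sigma^{-1}U)\le(1+\varepsilon)^2\varphi(z)^2,\qquad m\lambda\max_j|V_{j*}|\le(1+\varepsilon)\varphi(z)\sqrt{\sigma_1}.$$

(ii) If $\varepsilon<1$, every factor space of dimension at most $m$ with

$$m\lambda^2\,{\rm tr}(U^\top\Sigma^{-1}U)\le(1-\varepsilon)^2\varphi(z)^2$$

is reportable.

*Proof of Theorem 4.1.* (i) By (2.3) and Lemma 4.1,

$$(nm\lambda)^2\,{\rm tr}(U^\top\Sigma^{-1}U)\le\sum_j|\Sigma^{-1/2}M_{*j}|^2\le m(1+\varepsilon)^2n^2\varphi(z)^2.$$

The bound on the loadings follows from $U^\top M_{*j}=nm\lambda V_{j*}^\top$.

(ii) Put $A=U^\top\Sigma^{-1}U$. Every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn 1954). Apply this to the $m\times m$ matrix $A\oplus0$. We obtain $V$ with orthonormal columns such that every diagonal entry of $VAV^\top$ equals ${\rm tr}(A)/m$. For $M=nm\lambda UV^\top$,

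$$|\Sigma^{-1/2}M_{*j}|^2=n^2m\lambda^2\,{\rm tr}(A)\le(1-\varepsilon)^2n^2\varphi(z)^2.$$

So all columns of $M$ lie in $\mathcal Z$, and Lemma 2.1 applies. $\square$

**COROLLARY 4.1.** Let Assumption 4.1 hold, with $n\tau\to\infty$, $p=o(\mathcal I)$ and $({\rm tr}\,\Sigma/\sigma_1)^2=o(m)$. Use intercepts, and compute $\lambda_{\rm piv}$ from the centered design. For each $\eta>0$, with high probability, a factor space of dimension at most $m$ is

- reportable whenever $\sigma_1{\rm tr}(U^\top\Sigma^{-1}U)\le(1-\eta)\mathcal I/4$;
- not reportable whenever $\sigma_1{\rm tr}(U^\top\Sigma^{-1}U)\ge(1+\eta)\mathcal I/4$.

*Proof of Corollary 4.1.* Since $p=o(n)$, the centered design has squared spectral norm $\{1+o_P(1)\}n\sigma_1$. Its squared Frobenius norm is $O_P(n\,{\rm tr}\,\Sigma)$, and the fourth powers of its row norms sum to $O_P(n({\rm tr}\,\Sigma)^2)$. Lemma 2.2 gives

$$m\lambda_{\rm piv}^2=\{4+o_P(1)\}\,\tau(1-\tau)\sigma_1/n.\tag{4.1}$$

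If $x\to\infty$ slowly, then $\varepsilon\to0$. Apply Theorem 4.1. $\square$

**REMARK 4.1.**

1. The estimator has a budget of $\mathcal I/4$, and the $l$th principal direction of the covariates costs $\sigma_1/\sigma_l$. The cheapest space of dimension $k$ costs $\sum_{l\le k}\sigma_1/\sigma_l$.
2. Let $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^\top$ with fixed $\varrho\in(0,1)$. Then (4.1) holds whenever $n\tau,m\to\infty$ and $p=o(n)$. Theorem 4.1(i) gives
$$K(\lambda_{\rm piv})\le1+\{1+o_P(1)\}\frac{1-\varrho}{4\varrho}\Big(1+\sqrt{\mathcal I/p}\Big)^2.$$
So the collapse to one factor survives centering if $\varrho>1/5$ and $\mathcal I=o(p)$.
3. For $\Sigma=I$, Corollary 4.1 allows all $p$ factors. This favors whitening the covariates, which amounts to penalizing the singular values of $\mathbf XS$, as Chen et al. (2013) do for least squares. A penalty chosen from the responses, for instance by cross-validation, may also fall below the noise level and permit more factors. Theorems 3.1 and 4.1 hold simultaneously in $\lambda$, so they still apply at the selected value.

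## 5. A finite sample example

We return to the dimensions of example (1.1) in Chao et al. (2015). That example does not specify the dependence among its uniform covariates or the penalty used for its figures. We take independent covariates and consider the recommended rule (1.2).

**PROPOSITION 5.1.** Let $n=500$, $p=m=200$ and $\tau=0.01$, and let the $X_{il}$ be i.i.d. uniform on $[0,1]$. For (1.1) without intercepts, with probability above $0.998$,

$$K(\lambda)\le1\ \text{ for all }\lambda\ge0.0034,\qquad\text{and}\qquad\lambda_{\rm piv}\ge0.0041.$$

*Proof of Proposition 5.1.* Use Theorem 3.1 with $q=200$, $y=3$ and $x=\log1000$. Here $\varsigma^2=1/12$, $|\mu|=\sqrt{50}$, and

$$g(k)\le1.5\,(0.98k+0.05)(243.6+9.2k).$$

At $t=24$ and $d=1$, the argument of $g$ in (3.1) is below $12.8$. The right side is then below $570$, while the left side is $576$. So rank two is excluded at $t=24$, and by monotonicity at all larger penalties. This covers $\lambda\ge0.0034$.

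For the pivotal penalty, put $w=\mathbf X\mathbf e$. The average of the $w_i$ has mean $\sqrt{50}$ and sub-Gaussian variance proxy $1/6000$. It is therefore at least $7$ with probability at least $1-e^{-15}$. On this event

$$v_0:=\tau(1-\tau)|w|^2\ge242.$$

Given $\mathbf X$, the variables $(w^\top W_{*j})^2$ are independent with mean $v_0$. Since $w_i^2\le200$, their variance is at most $2v_0^2+200v_0\le2.83v_0^2$. Every median lies within one standard deviation of the mean, so every median of their average is at least $0.88v_0$. That average is at most $n^2m\Lambda^2$. Hence

$$\lambda_{\rm piv}\ge\frac{2\sqrt{0.88\cdot242}}{500\sqrt{200}}>0.0041.\qquad\square$$

## Appendix: Proofs of the lemmas

**Proof of Lemma 2.1.** A matrix $S$ is a minimizer exactly when $\mathbf X^\top\Theta\in nm\lambda\,\partial\|S\|_*$ for some $\Theta$ whose entries are subgradients of $\rho_\tau$ at the residuals. With intercepts, one also needs $\mathbf 1^\top\Theta=0$. These entries always lie in $[\tau-1,\tau]$. For $\mathbf Y=\mathbf XS$, the whole interval is available.

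The subdifferential $\partial\|S\|_*$ consists of the matrices $UV^\top+R$ in (2.2) (Watson 1992). This proves the characterization and (2.3).

The subdifferential is unchanged by positive scaling of $S$ and has a closed graph, and $\mathcal Z$ is compact. So the reportable matrices form a closed cone. Scaling $M$ toward zero proves monotonicity in $\lambda$. $\square$

**Proof of Lemma 2.2.** Given $\mathbf X$, the vectors $\xi_j=\mathbf X^\top W_{*j}$ are i.i.d. and centered, with covariance $v\mathbf X^\top\mathbf X$. Expanding the fourth moment gives

$$\mathbb E|\xi_j|^4\le3v^2\|\mathbf X\|_{\rm F}^4+v\sum_i|X_i|^4.$$

Moreover,

$$\mathbb E\Big\|\frac1m\sum_j\xi_j\xi_j^\top-v\mathbf X^\top\mathbf X\Big\|_{\rm F}^2\le\frac{\mathbb E|\xi_1|^4}m.$$

The claim follows because $n^2m\Lambda^2=\|m^{-1}\sum_j\xi_j\xi_j^\top\|$. $\square$

**Proof of Lemma 3.1.** For fixed $\theta\ne0$, the vector $\xi=QZ^\top\theta/|\theta|$ satisfies $\mathbb Ee^{w^\top\xi}\le e^{|w|^2/2}$ for all $w$. Put $\beta=(y-1)/(2y)$. Integrating over $w\sim N(0,2\beta Q)$ gives

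$$\mathbb Ee^{\beta|\xi|^2}\le(1-2\beta)^{-q/2}=y^{q/2}.\tag{A.1}$$

For a set $I$ of size $k$, take $\theta=\tau\mathbf 1-\mathbf 1_I$, so that $|\theta|^2=(1-2\tau)k+n\tau^2$. Markov's inequality gives

$$\mathbb P\{|QZ^\top\theta|^2>g(k)\}\le\tau^k(1-\tau)^{n-k}e^{-x}.$$

These bounds sum to $e^{-x}$ over all $I$. Every $h\in[0,1]^n$ is a convex combination of indicators of sets of size at most $\lceil\mathbf 1^\top h\rceil$. Convexity of the squared norm and monotonicity of $g$ finish the proof. $\square$

**Proof of Lemma 3.2.** The support function of $\mathcal Z$ at a unit vector $u$ is at least

$$\tau\sum_i|X_i^\top u|\ge\tau\sum_{i\le n/2}|(Z_{2i}-Z_{2i-1})^\top u|.$$

Each term in the last sum has second moment $2$ and fourth moment at most $12$. By Hölder's inequality its mean exceeds $0.8$. By symmetrization and contraction, the sum differs from its mean by $O_P(\sqrt{np})=o_P(n)$, uniformly in $u$. Thus $\mathcal Z\supset(s/3)B$ with high probability.

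Next, $\mathbb E|\tau Z^\top\mathbf 1|^2=s^2p/n=o(s^2)$. Since $\pm(s\mu+\tau Z^\top\mathbf 1)\in\mathcal Z$, we obtain $\nu(\pm s\mu)\le1+o_P(1)$. $\square$

**Proof of Lemma 3.3.** Put $n'=\lfloor n/k\rfloor$, $s'=\lfloor s\rfloor$ and $S_I=\sum_{i\in I}Z_i$. We first show that, within a block of $n'$ rows,

$$\max_{|I|=s'}|S_I|^2\ge\{y(a)-o_P(1)\}\,sp.\tag{A.2}$$

*Step 1: a planted law.* Fix $1<y_0<y_1<y(a)$ and put $\beta=(y_1-1)/(2y_1)$. For a vector $\zeta$ of $s'$ independent copies of $Z_{11}$, let

$$T=\frac1{\sqrt{s'}}\sum_i\zeta_i,\qquad \ell(\zeta)=\frac{e^{\beta T^2}}{\mathbb Ee^{\beta T^2}}.$$

Let $\mathbb P_I$ be the law of $Z$ under which each of the $p$ columns, restricted to the rows in $I$, is independently tilted by $\ell$.

The one-dimensional form of (A.1), at a slightly larger $\beta$, gives uniform integrability. By the central limit theorem, $\mathbb E[\ell T^2]\to y_1$, $\mathbb E[\ell T^4]=O(1)$, and

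$$D_{s'}:=\mathbb E[\ell\log\ell]\to\tfrac12(y_1-1-\log y_1)<a.$$

For $J\subset I$, let $\ell_J$ be the marginal density of the coordinates in $J$ within one column. Let $\mathcal L_J$ be the product of these densities over the columns, and write $D_j=\mathbb E[\ell_J\log\ell_J]$ for $|J|=j$.

The increments $D_j-D_{j-1}$ are conditional relative entropies with respect to a fixed law. By exchangeability and convexity of relative entropy, they are nondecreasing in $j$. Hence $D_j\le jD_{s'}/s'$. Since $s'\log(n'/s')/p\to a$, for large $n$ we have

$$pD_j\le j\log(n'/s'),\qquad0\le j\le s'.\tag{A.3}$$

*Step 2: truncation.* Fix $\delta>0$ and define

$$A_I=\Big\{|S_I|^2\ge y_0s'p,\ \ \log\mathcal L_J\le p(D_{|J|}+\delta)\text{ for all }J\subset I\Big\}.$$

The first condition holds with high probability under $\mathbb P_I$, by Chebyshev's inequality.

For small fixed $\eta>0$, Jensen's inequality and (A.1) give $\mathbb E_I\ell_J^\eta\le\mathbb E\ell^{1+\eta}=O(1)$. Also $\mathbb E_I\ell_J^{-1}=1$. So $\log\ell_J$ is subexponential under $\mathbb P_I$, uniformly in $J$ and $n$. By Bernstein's inequality, the second condition fails with probability at most $2^{s'}e^{-c_\delta p}$ for some $c_\delta>0$. As $s'=o(p)$, we conclude that $\mathbb P_I(A_I)\to1$.

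*Step 3: the second moment.* Let $H$ be the average of $\mathcal L_I\mathbf 1_{A_I}$ over all $I$ of size $s'$. Under the original law, $\mathbb EH\to1$.

Suppose $J=I\cap I'$ has size $j$. Integrating out the rows in $I'\setminus I$ and using (A.3),

$$\mathbb E[\mathcal L_I\mathbf 1_{A_I}\mathcal L_{I'}]=\mathbb E_I[\mathbf 1_{A_I}\mathcal L_J]\le e^{\delta p}(n'/s')^j.$$

The fraction of pairs with overlap $j$ is at most $\binom{s'}j(s'/n')^j$. Thus $\mathbb EH^2\le2^{s'}e^{\delta p}$. By the Cauchy–Schwarz inequality, $\mathbb P(H>0)\ge e^{-2\delta p}$ for large $n$.

*Step 4: concentration.* The function $\Psi(Z)=\max_I|S_I|/\sqrt{s'}$ is convex and 1-Lipschitz in the Frobenius norm. Hence

$$\mathbb P\{|\Psi-{\rm med}\,\Psi|\ge b\}\le4e^{-c_0b^2},$$

where $c_0>0$ depends only on the law of $Z_{11}$. This is the convex concentration inequality of Talagrand (1995) for bounded entries, and Gaussian concentration for normal entries.

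Step 3 shows that, for every $\delta>0$, eventually $\mathbb P(\Psi\ge\sqrt{y_0p})\ge e^{-2\delta p}$. Therefore ${\rm med}\,\Psi\ge\{\sqrt{y_0}-o(1)\}\sqrt p$. Applying concentration again and letting $y_0\uparrow y(a)$ proves (A.2).

*Step 5: orthonormal directions.* Take $k$ disjoint blocks. In block $l$, choose a maximizing set $I_l$, breaking ties uniformly at random. Put $u_l=-S_{I_l}/|S_{I_l}|$, or a uniform random direction if the sum vanishes.

The vector $(1-\tau)\{(s'/n)\mathbf 1-\mathbf 1_{I_l}\}$ lies in $[\tau-1,\tau]^n$ and sums to zero. Lemma 3.2 then gives $\nu(-S_{I_l})\le1+o_P(1)$. By (A.2),

$$\nu(u_l)\le\frac{1+o_P(1)}{\sqrt{y(a)sp}}.$$

The $u_l$ are independent, and their laws are invariant under signed permutations of the coordinates. So $\mathbb Eu_lu_l^\top=I/p$, and the inner products between distinct vectors among $\mathbf e,u_1,\dots,u_k$ are $O_P(p^{-1/2})$.

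Gram–Schmidt orthogonalization gives $e_l$ with $|e_l-u_l|=O_P(p^{-1/2})$. By Lemma 3.2, the correction has gauge $O_P(s^{-1}p^{-1/2})=o_P((sp)^{-1/2})$. $\square$

**Proof of Lemma 3.4.** Fix $\eta\in(0,1)$ and put $\beta=(1-\eta)\sqrt{2L}$. Let $\psi$ be the cumulant generating function of $Z_{11}$. Since $\beta\|u\|_\infty\to0$, there are $b_l$ with $\psi'(b_l)=-\beta u_l$ and $\max_l|b_l|\to0$. Tilt the law of one row by

$$\ell(\zeta)=\exp\Big\{b^\top\zeta-\sum_l\psi(b_l)\Big\}.$$

Under the tilted law, the row has mean $-\beta u$ and independent coordinates with variances $1+o(1)$. The variable $\log\ell$ has mean $\{(1-\eta)^2+o(1)\}L$ and variance $O(L)$. So the event $A=\{\log\ell\le(1-\eta)L\}$ has tilted probability $1-O(1/L)$.

Set $h_i=\tau\ell(Z_i)\mathbf 1_A(Z_i)$, which lies in $[0,\tau^\eta]$. Then $\mathbb Eh_i=\tau\{1-O(1/L)\}$. By the Cauchy–Schwarz inequality,

$$|\mathbb Eh_iZ_i+\tau\beta u|=\tau\,O(\beta/L+L^{-1/2})=o(\tau).$$

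Furthermore, ${\rm Var}(\sum_ih_i)\le s$. Since $p/s=O(L)$,

$$\sum_i\mathbb Eh_i^2|Z_i|^2=O(s\tau^\eta p)=o(s^2).$$

Together with Lemma 3.2, these bounds show that

$$\mathbf X^\top(\tau\mathbf 1-h)=s\beta u+o_P(s)\,\mu+w,\qquad|w|=o_P(s).$$

The left side belongs to $\mathcal Z$, so Lemma 3.2 gives $\nu(s\beta u)\le1+o_P(1)$. Finally, $2s^2L\sim2asp$ and $\eta$ is arbitrary. $\square$

**Proof of Lemma 4.1.** Let $\mathcal T=\{\theta\in[\tau-1,\tau]^n:\mathbf 1^\top\theta=0\}$. Then $\mathcal Z=\Sigma^{1/2}G^\top\mathcal T$ for a standard Gaussian matrix $G$. Summing the inequalities $\theta_i^2\le(2\tau-1)\theta_i+\tau(1-\tau)$ shows that $|\theta|\le b:=\sqrt{n\tau(1-\tau)}$ on $\mathcal T$.

For $\xi\sim N(0,I_n)$, put $\omega=\mathbb E\max_{\theta\in\mathcal T}\theta^\top\xi$. We claim that

$$n\varphi(z)-b(|z|+1)\le\omega\le n\varphi(z).\tag{A.4}$$

The upper bound follows from $\theta^\top\xi=\theta^\top(\xi-z\mathbf 1)\le\sum_i\rho_\tau(\xi_i-z)$ and $\mathbb E\rho_\tau(\xi_i-z)=\varphi(z)$.

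For the lower bound, start from $\theta_i=\tau-\mathbf 1\{\xi_i\le z\}$, whose sum $N$ satisfies $\mathbb E|N|\le b$. Shrink the entries that have the sign of $N$ by a common factor until the sum vanishes. Given the signs, this lowers $\theta^\top(\xi-z\mathbf 1)$ by at most $|N|(|z|+1)$ in expectation. This proves (A.4).

For $|u|=1$ and $\theta\in\mathcal T$, compare the Gaussian processes $\theta^\top Gu$ and $\theta^\top\xi+b\,\zeta^\top u$, where $\zeta\sim N(0,I_p)$ is independent of $\xi$. Their increment variances are

$$|\theta-\theta'|^2+\theta^\top\theta'\,|u-u'|^2\qquad\text{and}\qquad|\theta-\theta'|^2+b^2|u-u'|^2.$$

The first is at most the second, with equality when $u=u'$. The Sudakov–Fernique inequality and the min–max inequality of Gordon (1985) therefore give

$$\omega-b\sqrt p\le\mathbb E\min_u\max_\theta\theta^\top Gu\le\mathbb E\max_u\max_\theta\theta^\top Gu\le\omega+b\sqrt p;$$

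see Vershynin (2018, Section 7.2) for both comparisons.

Both extrema are $b$-Lipschitz in $G$. By Gaussian concentration and (A.4), with probability at least $1-2e^{-x^2/2}$, the support function of $G^\top\mathcal T$ lies between $(1-\varepsilon)n\varphi(z)$ and $(1+\varepsilon)n\varphi(z)$ on the whole unit sphere. This gives the stated inclusions. $\square$
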